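# CYCLIC INCREMENTAL GRADIENT METHODS WITH CONSTANT COEFFICIENTS CANNOT BE ACCELERATED WHEN THE COMPONENTS MAY BE NONCONVEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cyclic incremental methods that follow every gradient evaluation with a fixed linear update, of arbitrary memory, are studied. The objective is a sum of $L\ge2$ possibly nonconvex functions with $M$-Lipschitz gradients, whose average is $\sigma$-strongly convex, and $\kappa=M/\sigma\ge100$. In dimension at least two, we show that no such method has a worst-case asymptotic convergence factor smaller than $\exp(-50/(L\kappa))$. The incremental aggregated gradient method is therefore optimal in this class, up to a constant in the exponent. For quadratic components, in contrast, a method in the class attains the factor $\exp(-c/(L\sqrt\kappa))$ with an absolute constant $c>0$. We also show that on the general problem class no deterministic order of visits, even one chosen from the observed gradients, reduces the worst-case iteration count of the constant step incremental aggregated gradient method below order $L\kappa$.

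## 1. Introduction

Let $f_1,\dots,f_L$, $L\ge2$, be continuously differentiable functions on $\mathbb R^p$. We study the problem

$$\text{minimize}\quad f(x)=\sum_{l=1}^L f_l(x),\qquad x\in\mathbb R^p. \tag{1.1}$$

Each $\nabla f_l$ is $M$-Lipschitz, the average $F=f/L$ is $\sigma$-strongly convex with minimizer $x^*$, and $\kappa=M/\sigma$. As in [1, 3, 19], the individual components need not be convex.

A cyclic incremental method evaluates at iteration $k\ge0$ the single gradient $g^k=\nabla f_{(k)_L}(x^k)$, where $(k)_L\in\{1,\dots,L\}$ is congruent to $k$ modulo $L$. Blatt, Hero, and Gauchman [3] showed that such a method can converge with a constant step size $\mu$. Their incremental aggregated gradient (IAG) method is

$$x^{k+1}=x^k-\frac{\mu}{L}\sum_{j=0}^{L-1}g^{k-j}. \tag{1.2}$$

We ask how fast any cyclic method with constant coefficients can be. We call a method *stationary* if

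$$x^k=x^0-\sum_{j=0}^{k-1}c_{k-j}\,g^j,\qquad c_1\ne0, \tag{1.3}$$

where the real numbers $c_1,c_2,\dots$ may depend on $L$, $M$, $\sigma$, and $p$. Thus a gradient is used as soon as it is computed, and its weight depends only on its age. Every finite recursion

$$x^k=\sum_{j=1}^n a_jx^{k-j}-\sum_{j=1}^n b_jg^{k-j},\qquad \sum_j a_j=1,\quad b_1\neq0, \tag{1.4}$$

started with $x^k=x^0$ and $g^k=0$ for $k<0$, has the form (1.3). The class includes the standard incremental gradient method, IAG, cyclic SAGA [13], and cyclic Finito or DIAG [4, 10], with or without constant momentum terms. We say that a method *has rate* $r>0$ on a set of problems if

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le e^{-r}$$

for every problem in the set and every $x^0$. No uniform bound on the transients is required.

Linear convergence of IAG was proved for quadratics in [3] and for strongly convex sums in [7]. The guaranteed rate was later improved to order $1/(L\kappa)$ [17, 19]. The oracle lower bound for deterministic methods [18] leaves room for a rate of order $1/(L\sqrt\kappa)$. Nesterov's method [12] attains that rate by holding the iterate fixed for a whole cycle. Since his method has constant coefficients when $L=1$, one might expect a suitable momentum term to accelerate (1.2). One might also hope for a better deterministic order, since random sampling permits much longer steps when the components are convex [14]. The need for short steps under nonrandom orders was reported in [4].

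We prove the following three statements.

(a) For $\kappa\ge100$ and $p\ge2$, no stationary method has a rate above $50/(L\kappa)$ on the problems (1.1) (Proposition 2.3). IAG has rate $1/(4L\kappa)$ (Proposition 2.4), so it is optimal among stationary methods up to an absolute constant.

(b) If the components are quadratic, possibly indefinite, a stationary method has a rate of order $1/(L\sqrt\kappa)$ (Proposition 2.5).

(c) For $\kappa\ge100$, any constant step size, and any deterministic rule that selects components from the observed gradients, there is a scalar problem (1.1) on which IAG either diverges or needs at least $L\kappa/200$ iterations to halve the error (Proposition 3.3).

The heavy-ball method is known to lose its accelerated rate outside the quadratic case [6, 9]. With full gradients, a different choice of constant coefficients restores it. Statements (a) and (b) show that no choice does so once the gradient is split into two or more parts that may be nonconvex. Acceleration is also known to be sensitive to oracle errors [5], but here every gradient is exact.

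The lower bounds use nonconvex components. They do not settle the corresponding questions for convex components, and they do not cover random orders or methods that use function values.

Finally, we note the origins of the tools. Stationary linear methods with full gradients are studied in [2]. The argument by omitted values in Lemma 2.1 comes from the gain margin problem [15], which was applied to gradient methods in [16]. Fixing the gradients first and the functions afterwards is the resisting oracle technique of [11]. The cascade of moving averages in §2.2 is a standard filter [8].

## 2. Convergence Analysis

We treat (I) components with Lipschitz gradients and (II) quadratic components. Both cases use the following assumptions.

ASSUMPTION 1. *For $l=1,\dots,L$, the gradient $\nabla f_l$ is $M$-Lipschitz on $\mathbb R^p$.*

ASSUMPTION 2. *The function $F(x)-\sigma\|x\|^2/2$ is convex.*

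### 2.1. Case I

The proof begins with the *test problems*

$$f_1(x)=\dots=f_L(x)=\frac\lambda2\|x\|^2,\qquad \sigma\le\lambda\le20\sigma. \tag{2.1}$$

We first show that a stationary method that solves them quickly must also follow a target that recedes quickly. We then construct fixed components which, sampled along the resulting trajectory, imitate that target.

LEMMA 2.1. *Suppose that (1.3) has rate $r>0$ on the problems (2.1). Let $\sigma\le\lambda\le1.1\sigma$, and define scalars $u_k$ by*

$$u_k=-\sum_{j=0}^{k-1}c_{k-j}\,\lambda\,(u_j-e^{rj}),\qquad k\ge0. \tag{2.2}$$

*Then $e^{-rk}u_k$ converges to a limit $\tau\ge1/5$.*

*Proof.* Let $c(z)=\sum_{j\ge1}c_jz^j$, regarded as a formal power series. On the test problem with curvature $\gamma\in[\sigma,20\sigma]$, a coordinate that starts at 1 satisfies

$$y_k=1-\gamma\sum_{j=0}^{k-1}c_{k-j}y_j. \tag{2.3}$$

Hence, as formal series,

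$$S_\gamma(z):=(1-z)\sum_{k\ge0}y_kz^k=\frac1{1+\gamma c(z)}.$$

By the hypothesis, $\sum y_kz^k$ converges in the disc $\Omega=\{|z|<e^r\}$. Thus $S_\gamma$ is analytic in $\Omega$ and $S_\gamma(1)=0$. Put $T=1-S_\lambda$, so that $T(1)=1$.

For $0<t\le15$ the curvature $\gamma=(1+t)\lambda$ is admissible, and $1+\gamma c=(1+\lambda c)(1+tT)$. Therefore

$$1-T=S_\gamma\,(1+tT).$$

This holds first for formal series and then throughout $\Omega$. If $T(z)=-1/t$ at some point, the identity gives $T(z)=1$, which is absurd. Consequently $T+1/15$ takes no value in $(-\infty,0]$. Its principal square root $H$ is analytic in $\Omega$, has positive real part, and is real on the real diameter.

Let $a=e^{-r}$. The map

$$\xi\mapsto\frac1a\cdot\frac{a-\xi}{1-a\xi}$$

takes the unit disc onto $\Omega$. It sends $0$ to $1$, and it sends $\xi_0=a/(1+a+a^2)\le1/3$ to $a$. Harnack's inequality for $\operatorname{Re}H$ gives

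$$H(a)\ge\frac{1-\xi_0}{1+\xi_0}H(1)\ge\frac12H(1).$$

Squaring yields $T(a)+1/15\ge4/15$, so $T(a)\ge1/5$.

Finally, (2.2) gives $\sum u_kz^k=T(z)/(1-e^rz)$. Writing $T(z)=\sum T_jz^j$, we obtain

$$e^{-rk}u_k=\sum_{j=0}^kT_ja^j\longrightarrow T(a).\qquad\square$$

LEMMA 2.2. *Let $L\ge2$, $\kappa\ge100$, $r>50/(L\kappa)$, and $0<\lambda\le1.1\sigma$. Suppose that $e^{-rk}u_k\to\tau\ge1/5$. Then there are an integer $k_0$ and functions $v_1,\dots,v_L\in C^\infty(\mathbb R)$, with bounded second derivatives, such that*

$$\sum_{l=1}^Lv_l=0,\qquad |v_l'|\le0.97M,\qquad v_{(k)_L}(u_k)=-\lambda e^{rk}\quad(k\ge k_0). \tag{2.4}$$

*Proof.* Take a smooth function $\phi$ supported in $(-1/2,1/2)$ with $\phi(0)=1$, and set

$$U(t)=\tau e^{rt}+\sum_{k\ge0}(u_k-\tau e^{rk})\,\phi(t-k).$$

Then $U(k)=u_k$, and $e^{-rt}U^{(j)}(t)\to\tau r^j$ as $t\to\infty$ for $j=0,1,2$. Choose $t_0$ so that $U'(t)\ge re^{rt}/6$ for $t\ge t_0$. Then $U$ maps $[t_0,\infty)$ diffeomorphically onto $[U(t_0),\infty)$.

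For a sufficiently large $k_0$ there is a smooth $\psi:\mathbb R\to[0,1]$ that vanishes for $t\le t_0+1$, equals 1 for $t\ge k_0$, and satisfies $|\psi'|\le r$. Define $v_l(u)=0$ for $u\le U(t_0)$, and

$$v_l(U(t))=-\lambda\,\psi(t)\,e^{rt}\cos\frac{2\pi(t-l)}L,\qquad t\ge t_0. \tag{2.5}$$

These functions are smooth. The cosines sum to zero over $l$ because $L\ge2$, and the cosine equals 1 when $t=k$ and $l=(k)_L$. This proves the first and third assertions in (2.4).

Differentiating (2.5) gives

$$|v_l'|\le\frac{6\lambda}{r}\Big(2r+\frac{2\pi}L\Big)\le13.2\,\sigma+\frac{13.2\,\pi}{50}M<0.97M.$$

Differentiating again gives $v_l''(U(t))=O(e^{-rt})$ as $t\to\infty$, so $v_l''$ is bounded. $\square$

PROPOSITION 2.3. *Let $L\ge2$, $p\ge2$, and $\kappa\ge100$. Suppose that a stationary method has rate $r>50/(L\kappa)$ on the test problems (2.1). Then there are a problem satisfying Assumptions 1 and 2 and a starting point for which $\|x^k\|\to\infty$. The components can be taken infinitely differentiable, with $\sigma I\preceq\nabla^2F\preceq2\sigma I$, and with Hessians that are $\delta$-Lipschitz for any prescribed $\delta>0$.*

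*In particular, no stationary method has a rate above $50/(L\kappa)$ on the set of problems satisfying Assumptions 1 and 2.*

*Proof.* It suffices to treat $p=2$. Further coordinates can be given the common function $\sigma x_i^2/2$ and started at zero.

Lemma 2.2 supplies the required gradients for $k\ge k_0$. We use the second coordinate to supply the earlier ones. Let $y_k$ be the sequence (2.3) with $\gamma=\lambda$. As a polynomial in $\lambda$ it has degree exactly $k$, with leading coefficient $(-c_1)^k$. Hence, for all but countably many $\lambda$, the numbers $y_k$ are nonzero and pairwise distinct. Fix such a $\lambda\in(\sigma,1.1\sigma)$, and take $u_k$, $k_0$, and $v_l$ from Lemmas 2.1 and 2.2.

Since $y_k\to0$, each $y_k$ is isolated in the closure of the sequence. We can therefore choose a smooth, compactly supported function $\omega$ that equals the constant

$$-\lambda e^{rk}-v_{(k)_L}(u_k)$$

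near $y_k$ for each $k<k_0$, and vanishes near $y_k$ for each $k\ge k_0$. Let $\chi$ be smooth and compactly supported, with $\chi(u)=u$ on $[-1,1]$. Put $V_l(u)=\int_0^uv_l$, and define

$$f_l(u,y)=\frac\lambda2(u^2+y^2)+\epsilon^2V_l(u/\epsilon)+\epsilon\,\chi(u)\,\omega(y). \tag{2.6}$$

The first two terms together have Hessian of norm at most $\lambda+0.97M<M$. The Hessian of the last term is $O(\epsilon)$ uniformly. Moreover, $\sum_l V_l=0$, so

$$F(u,y)=\frac\lambda2(u^2+y^2)+\epsilon\,\chi(u)\,\omega(y).$$

For small $\epsilon>0$, Assumption 1 therefore holds and $\sigma I\preceq\nabla^2F\preceq2\sigma I$. Decrease $\epsilon$ further so that $\epsilon|u_k|<1$ for $k<k_0$. Then, for every $k\ge0$,

$$\nabla f_{(k)_L}(\epsilon u_k,y_k)=\big(\epsilon\lambda(u_k-e^{rk}),\ \lambda y_k\big).$$

For $k<k_0$ this follows from the choice of $\omega$, and for $k\ge k_0$ it follows from (2.4).

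By (2.2), (2.3), and induction, the method started at $(0,1)$ generates $x^k=(\epsilon u_k,y_k)$. Lemma 2.1 shows that $\|x^k\|\to\infty$.

The third derivatives of (2.6) are bounded. Replace $f_l(x)$ by $R^2f_l(x/R)$ and $x^0$ by $Rx^0$. This preserves the Hessian bounds, divides the third derivatives by $R$, and multiplies the iterates by $R$. A large $R$ makes the Hessians $\delta$-Lipschitz.

The last assertion follows because the test problems satisfy Assumptions 1 and 2. $\square$

The matching upper bound is known [17, 19]. We include a short proof that applies to any initialization.

PROPOSITION 2.4. *Under Assumptions 1 and 2, the IAG method with $\mu=1/(2LM)$ has rate $1/(4L\kappa)$.*

*Proof.* Put $\Delta^k=x^{k+1}-x^k$ and $E_k=F(x^k)-F(x^*)$. For $k\ge L-1$ we have $\Delta^k=-\mu(\nabla F(x^k)+h^k)$, where

$$\|h^k\|\le M\sum_{j=1}^{L-1}\|\Delta^{k-j}\|. \tag{2.7}$$

Since $\nabla F$ is $M$-Lipschitz,

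$$E_{k+1}\le E_k-\frac\mu2\|\nabla F(x^k)\|^2-\Big(\frac1{2\mu}-\frac M2\Big)\|\Delta^k\|^2+\frac\mu2\|h^k\|^2.$$

Let $q=1-\mu\sigma$. Using $\|\nabla F(x^k)\|^2\ge2\sigma E_k$, (2.7), and the Cauchy–Schwarz inequality, we get

$$E_{k+1}\le qE_k-M\big(L-\tfrac12\big)\|\Delta^k\|^2+\frac M4\sum_{j=1}^{L-1}\|\Delta^{k-j}\|^2.$$

Multiply by $q^{-k-1}$ and sum over $k$. Because $q^L\ge1/2$, each $\|\Delta^k\|^2$ with $k\ge L-1$ receives a nonpositive total coefficient. Thus $E_k=O(q^k)$, and strong convexity gives $\|x^k-x^*\|=O(e^{-k/(4L\kappa)})$. $\square$

REMARK 1. Every problem used in Proposition 2.3 satisfies $\sigma I\preceq\nabla^2F\preceq20\sigma I$. On such problems steepest descent reduces the error by the factor $19/20$ per cycle, whatever the value of $\kappa$. A convergent stationary method asymptotically needs at least $\kappa/50$ cycles per factor of $e$ in the worst case.

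REMARK 2. Mild nonconvexity is enough. Let $100\sigma\le\ell\le M$, and restrict the problems further by $\nabla^2f_l\succeq-\ell I$. Proposition 2.3, applied with $\ell$ in place of $M$, bounds the rate by $50\sigma/(L\ell)$. This excludes a rate of order $1/(L\sqrt\kappa)$ when $\ell$ is much larger than $\sqrt{\sigma M}$.

### 2.2. Case II: Quadratic Case

Suppose now that each $f_l$ is quadratic, with a symmetric and possibly indefinite Hessian $Q_l$. The assumptions say that $\|Q_l\|\le M$ and $\bar Q=\frac1L\sum_lQ_l\succeq\sigma I$. We aggregate the gradients three times,

$$D^k=\frac1{L^3}\sum_{i,j,l=0}^{L-1}g^{k-i-j-l},$$

and, with $\beta=\sqrt{\alpha/\kappa}$, we set

$$x^{k+1}=x^k+\Big(1-\frac\beta L\Big)(x^k-x^{k-1})-\frac{\alpha}{ML^2}\Big[D^{k-1}+3L(D^k-D^{k-1})\Big]. \tag{2.8}$$

This recursion has the form (1.4).

PROPOSITION 2.5. *There is an absolute constant $\alpha>0$ such that, for all $L\ge2$, $p\ge1$, and $\kappa\ge1$, the method (2.8) has rate $\sqrt\alpha/(2L\sqrt\kappa)$ on the problems with quadratic components that satisfy Assumptions 1 and 2.*

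*Proof.* Scale the problem so that $M=1$, and let $\alpha\le1/36$. The letter $C$ denotes absolute constants.

Any $L$ consecutive vectors $\nabla f_{(k)_L}(x^*)$ sum to zero. For large $k$, the error $\varepsilon^k=x^k-x^*$ therefore satisfies (2.8) with $g^k=Q_{(k)_L}\varepsilon^k$. This is a linear recursion of period $L$. It suffices to show that every eigenvalue $\zeta$ of its transition matrix over one period satisfies $|\zeta|<e^{-\beta/2}$.

Suppose that $|\zeta|\ge e^{-\beta/2}$. There is then a nonzero complex solution with $\varepsilon^{k+L}=\zeta\varepsilon^k$. Expand it over the $L$ roots of $z^L=\zeta$:

$$\varepsilon^k=\sum_zz^kX_z,\qquad g^k=\sum_zz^kG_z.$$

Put $s=L(z-1)$ and $A(z)=\frac1L\sum_{j=0}^{L-1}z^{-j}$. For each root, (2.8) gives

$$s(s+\beta)X_z=-\alpha(1+3s)A(z)^3G_z. \tag{2.9}$$

Let $z_0$ be a root with $|\arg z_0|\le\pi/L$, and let $s_0=L(z_0-1)$. The vectors $X_z$ and $G_z$ are the Fourier coefficients of the periodic sequences $z_0^{-k}\varepsilon^k$ and $z_0^{-k}g^k$. By Parseval's identity, the linear map $X\mapsto G$ has norm at most 1. Its diagonal blocks equal $\bar Q$.

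We first eliminate the roots $z\ne z_0$. All roots satisfy

$$|z|\ge\tfrac12,\qquad |A(z)|\le2,\qquad sA(z)=z(1-1/\zeta).$$

If $z\ne z_0$, then $|\arg z|\ge\pi/L$, so $|s|\ge L\sin(\pi/L)\ge2$. Hence $|z/s|=|1/s+1/L|\le1$ and

$$|A(z)|\le|1-1/\zeta|=|s_0A(z_0)/z_0|\le4|s_0|.$$

For these roots we also have $|1+3s|\le2|s(s+\beta)|$. Thus (2.9) yields $\|X_z\|\le\eta\|G_z\|$, where

$$\eta=2\alpha\min\{2,4|s_0|\}^3\le\tfrac12.$$

Let $X'$ collect the $X_z$ with $z\neq z_0$. Then $\|X'\|\le\eta(\|X_{z_0}\|+\|X'\|)$, so $\|X'\|\le2\eta\|X_{z_0}\|$. It follows that $X_{z_0}\ne0$ and

$$\|G_{z_0}-\bar QX_{z_0}\|\le2\eta\|X_{z_0}\|.$$

From now on write $s=s_0$ and $B=(1+3s)A(z_0)^3$. Since $\bar Q$ is symmetric, (2.9) at $z_0$ shows that $\bar Q$ has an eigenvalue $\lambda\in[1/\kappa,1]$ for which, with $q=\alpha\lambda$,

$$|s(s+\beta)+qB|\le2\alpha\eta|B|. \tag{2.10}$$

In particular $|s(s+\beta)|\le16\alpha(1+3|s|)$. As $\beta\le\sqrt\alpha$, this gives $|s|\le C\sqrt\alpha$.

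The function $A(1+s/L)$ is analytic and bounded by 2 on $|s|\le1/2$. For small $\alpha$, Cauchy's estimates therefore give

$$|B-1-\nu s|\le C|s|^2,\qquad \nu=\frac32+\frac3{2L}.$$

Set $P(s)=s^2+(\beta+\nu q)s+q$. By (2.10),

$$|P(s)|\le Cq|s|^2+C\alpha^2|s|^3\le C\sqrt\alpha\,\big(q|s|+|s|^3\big). \tag{2.11}$$

We now bound $|P(s)|$ from below. Since $\beta\le\sqrt q$ and $\nu q\le\sqrt q/2$, the zeros $s_\pm$ of $P$ are complex conjugates. They have modulus $\sqrt q$, and their imaginary parts have absolute value at least $\sqrt q/2$. Furthermore,

$$\Big|1+\frac{s_\pm}L\Big|^2=1-\frac{\beta+\nu q}L+\frac q{L^2}\le\Big(1-\frac{\beta+q}{2L}\Big)^2,$$

whereas $|1+s/L|=|z_0|\ge1-\beta/(2L)$. Both distances $|s-s_\pm|$ are therefore at least $q/2$, and one of them is at least $\sqrt q/2$. Hence $|P(s)|\ge q^{3/2}/4>0$.

If $|s|>2\sqrt q$, we also have $|P(s)|\ge|s|^2/4$. For small $\alpha$ we have $|s|\le1$, and the two estimates together give

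$$q|s|+|s|^3\le40|P(s)|.$$

With (2.11) this yields $0<|P(s)|\le C\sqrt\alpha\,|P(s)|$, which is impossible for a sufficiently small absolute $\alpha$. $\square$

For large $\kappa$ and $p\ge2$, Proposition 2.3 applies to (2.8). The method thus converges at an accelerated rate on every admissible quadratic problem, yet diverges from some starting point on a problem whose Hessians vary arbitrarily slowly.

## 3. Initialization and Order of VisitsIn [3] the first $L$ iterates are arbitrary. If a recursion (1.4) has rate $r$ from all choices of its initial points, then it has that rate from the points produced by the start described in §1. Proposition 2.3 therefore applies under this convention too.

We now drop the cyclic order. At each evaluation, the index and the point may be any deterministic functions of the starting point and the gradients computed so far. The following lemma replaces the cosines in (2.5). Put $m=\lfloor L/2\rfloor$.

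LEMMA 3.1. *Let $Z_1,\dots,Z_L\subset\mathbb R$, let $N>0$, and let $\varphi:\mathbb R\to[0,\infty)$ be $K$-Lipschitz. Suppose that for every $x$ the open interval*

$$J(x)=\big(x-2\varphi(x)/N,\ x+2\varphi(x)/N\big)$$

*meets at most $m$ of the sets $Z_l$. Then there are $(N+2K)$-Lipschitz functions $w_l$ such that*

$$w_l=0\text{ on }Z_l,\qquad 0\le w_l\le2\varphi,\qquad \frac1L\sum_lw_l=\varphi.$$

*Proof.* Let $d_l(x)=N\operatorname{dist}(x,Z_l)$, with $d_l=\infty$ if $Z_l$ is empty. At least half of the indices satisfy $d_l(x)\ge2\varphi(x)$. By the intermediate value theorem, there is $t(x)\in[0,2\varphi(x)]$ such that the numbers

$$w_l(x)=\min\{t(x),d_l(x)\}$$

have average $\varphi(x)$. Only the Lipschitz bound remains to be proved.

Suppose that $t(x)>t(y)$. At least half of the indices have $d_l(x)\ge t(x)$, and for these $w_l(x)-w_l(y)\ge t(x)-t(y)$. For the others, $w_l(x)-w_l(y)\ge d_l(x)-d_l(y)\ge-N|x-y|$. Averaging gives

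$$K|x-y|\ge\tfrac12\big(t(x)-t(y)\big)-\tfrac12N|x-y|.$$

Thus $t$, and with it each $w_l$, is $(N+2K)$-Lipschitz. $\square$

The first consequence needs neither linearity nor constant coefficients.

PROPOSITION 3.2. *Let $L\ge2$ and $p=1$. Suppose that a deterministic method, when every gradient returned to it equals $-1$, evaluates at successive points satisfying*

$$\liminf_{k\to\infty}\,(x^{k+1}-x^k)>\frac{12}{LM}.$$

*Then $x^k\to\infty$ on a problem whose components have bounded, $M$-Lipschitz derivatives and whose sum is convex with a unique minimizer.*

*Proof.* Let $Z_l$ be the set of points at which component $l$ is evaluated in the stated run. Since $m\ge L/3$, there are $s>4/(mM)$ and $k_0$ such that $x^{k+1}-x^k\ge s$ for $k\ge k_0$. Choose $\delta\in(0,1/2)$ with $4(1+\delta)\le(1-2\delta)Mms$, and choose $X>ms+\max_{k\le k_0}x^k$. Set

$$N=(1-2\delta)M,\qquad \varphi(x)=\min\{1+\delta,\ \delta M\max(x-X,0)\}.$$

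For $x\le X$ the interval $J(x)$ is empty. For $x>X$ it has length at most $ms$ and contains no $x^k$ with $k\le k_0$, so it contains at most $m$ evaluation points.

Apply Lemma 3.1 and put $f_l'=-1+w_l$. These derivatives are bounded and $M$-Lipschitz, and they reproduce the stated run. Their average $-1+\varphi$ is nondecreasing and has exactly one zero. $\square$

For example, take IAG or SAGA with heavy-ball or Nesterov momentum $\theta\in[0,1)$, in any deterministic order that visits every component. The limit in Proposition 3.2 is $\mu/(1-\theta)$. Convergence on all of the problems described there requires $\mu/(1-\theta)\le12/(LM)$.

For IAG itself the obstruction persists under strong convexity. In a general order, the method starts with the table $\nabla f_l(x^0)$, $l=1,\dots,L$. At iteration $k$ it refreshes one entry at $x^k$ and subtracts $\mu$ times the average of the table from $x^k$.

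PROPOSITION 3.3. *Let $L\ge2$ and $\kappa\ge100$. For every $\mu>0$ and every deterministic rule that selects indices from the observed gradients, there are scalar components satisfying Assumption 1, with $F(x)=\sigma(x-1)^2/2$, on which IAG started at $x^0=0$ behaves as follows.*

(i) *If $\mu\ge100/(LM)$, then $x^k\to\infty$.*

(ii) *If $\mu<100/(LM)$, then $|x^k-x^*|\ge1/2$ for all $k\le L\kappa/200$.*

*Proof.* For (ii), take $f_l=F$. While all iterates lie in $[0,1]$, each step lies in $[0,\mu\sigma]$. By induction, $0\le x^k\le k\mu\sigma\le1/2$ in the stated range.

For (i), answer every evaluation at a point $x$ with $-\sigma(1+x)$. The iterates then increase by at least $\mu\sigma$ per step. Let $Z_l$ be the evaluation points of component $l$ in this run, including 0, and set

$$\varphi(x)=2\sigma\max(x,0),\qquad N=0.8M,\qquad \theta=5/\kappa.$$

For $x\le0$ the interval $J(x)$ is empty. For $x>0$ it equals $((1-\theta)x,(1+\theta)x)$.

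Suppose that $m+1$ different components are evaluated in this interval, for the first time at $k_1<\dots<k_{m+1}$. After the refresh at iteration $k_j$, at least $j$ entries of the table are at most $-\sigma(1-\theta)x$, and the rest are negative. Adding the steps taken at $k_1,\dots,k_m$ gives

$$2\theta x>\mu\sigma(1-\theta)x\,\frac{m(m+1)}{2L}\ge\mu\sigma(1-\theta)x\,\frac L9.$$

This implies $\mu<90/((1-\theta)LM)<100/(LM)$, a contradiction. Lemma 3.1 therefore applies. Define

$$f_l'(x)=\sigma(x-1)-\varphi(x)+w_l(x),\qquad f_l(1)=0.$$

These derivatives have Lipschitz constant at most $5\sigma+0.8M\le M$, and their average is $\sigma(x-1)$. They equal $-\sigma(1+x)$ on $Z_l$, so they reproduce the divergent run. $\square$

## 4. Application to Wireless Sensor Networks

In the distributed implementation of [3], sensor $l$ holds $f_l$, and each iteration costs one transmission around a ring. Stationary methods model protocols in which all sensors apply the same linear rule at every visit. For $p\ge2$ and $\kappa\ge100$, Propositions 2.3 and 2.4 determine the best worst-case asymptotic cost of such methods under Assumptions 1 and 2. It lies between $L\kappa/50$ and $4L\kappa$ transmissions per factor of $e$ in the error. Longer messages and more memory can improve on IAG by at most a constant factor.

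Partial batching does not change this conclusion. Divide the sensors into $B\ge2$ equal groups, let each group evaluate its gradients at a common point, and apply a stationary method to the group averages. If the sensors within each group hold the same function, Proposition 2.3 applies with $B$ in place of $L$. At least $\kappa/50$ cycles per factor of $e$ are still needed, even for $B=2$. With $B=1$, Nesterov's method needs only $O(\sqrt\kappa)$ cycles.

For quadratic problems, such as linear least squares estimation, (2.8) attains the accelerated order without batching. The vector $D^k$ is obtained from three running averages:

$$d_1^k=d_1^{k-1}+\frac{g^k-g^{k-L}}L,\qquad d_2^k=d_2^{k-1}+\frac{d_1^k-d_1^{k-L}}L,\qquad D^k=D^{k-1}+\frac{d_2^k-d_2^{k-L}}L.$$

The three quantities with index $k-L$ were computed by the current sensor on its previous visit. Each sensor therefore stores three vectors, evaluates one gradient, and transmits $x^{k+1}$, $x^k$, $d_1^k$, $d_2^k$, and $D^k$.
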